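# Five degrees of preferential inequality for block-invariant, clone-independent voting rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Holliday, and Pacuit characterize margin-based voting rules using the axiom of Preferential Equality: when two voters rank $x$ immediately above $y$, it should not matter which of them switches the two. Many rules violate this axiom. We ask into how many *tiers* such a rule divides ballots, where ballots in the same tier are treated equally. For rules on linear ballots that satisfy Block Invariance and Independence of Clones, we prove that the number of tiers is bounded, linear, quadratic, exponential, or factorial in the number $m$ of candidates. Each growth rate is equivalent to a statement about which tallies the rule needs. In particular, if such a rule has subexponentially many tiers, it needs only three tables: how many voters rank $a$ above $b$, how many rank $a$ immediately above $b$, and how many rank $a$ first and $b$ last. Otherwise it has at least $(1-o(1))2^{m-3}$ tiers. This bound is asymptotically sharp, and Instant Runoff Voting has exactly $2^{m-2}$ tiers.

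## 1 Introduction

Suppose two voters rank a candidate $x$ immediately above a candidate $y$, and one of them is persuaded to switch the two. Does it matter which one? *Preferential Equality* says that it does not. Ding, Holliday, and Pacuit (2025) prove that on linear ballots, a rule depends only on head-to-head margins if and only if it satisfies this axiom and Neutral Reversal, which says that adding two opposite ballots changes nothing.

Rules that violate Preferential Equality do so to very different extents. Plurality distinguishes just two kinds of voters: those whose switch involves first place, and everyone else. Instant Runoff Voting (IRV) distinguishes even between voters who hold $x$ and $y$ in the same positions, such as $i$ and $j$ below.

| 10 voters | 10 voters | 14 voters | $i$ | $j$ |
|:-:|:-:|:-:|:-:|:-:|
| $x$ | $y$ | $z$ | $z$ | $w$ |
| $y$ | $x$ | $x$ | $x$ | $x$ |
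| $z$ | $z$ | $y$ | $y$ | $y$ |
| $w$ | $w$ | $w$ | $w$ | $z$ |

If $i$ switches, IRV eliminates $w$, then $y$, and elects $x$. If $j$ switches instead, it eliminates $w$, then $x$, and elects $y$. This suggests the question of this paper. *How many kinds of voters can a rule distinguish, and what information does each degree of inequality allow it to use?*

Formally, voters and candidates are drawn from two infinite sets. A *profile* $\mathbf P$ assigns to each of finitely many voters (at least one) a linear order of a finite set $X$ of $m\ge2$ candidates. We write a ballot as a word $L=L_1\cdots L_m$, from best to worst. A *voting rule* $F$ assigns to every profile a nonempty set of its candidates. We use two standard axioms, both satisfied by IRV and by margin-based rules such as Split Cycle (Holliday and Pacuit 2023).

- **Block Invariance** (see Ding et al. 2025). Adding one voter for each of the $m!$ ballots does not change the outcome.
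- **Independence of Clones** (Tideman 1987). Suppose $Y\subsetneq X$ is consecutive in every ballot of $\mathbf P$, and $\mathbf P'$ results from deleting all members of $Y$ except $c$. Then $F(\mathbf P')$ is the image of $F(\mathbf P)$ under the map that sends $Y$ to $c$ and fixes the other candidates.

**Definition 1.1.** Fix distinct $x,y\in X$. A *context* is a word $U{*}V$, where the possibly empty words $U,V$ together list $X\setminus\{x,y\}$. Write $U{*}V\sim U'{*}V'$ if $F(\mathbf P^i)=F(\mathbf P^j)$ whenever distinct voters $i,j$ of a profile $\mathbf P$ have the ballots $UxyV$ and $U'xyV'$. Here $\mathbf P^k$ is the result of voter $k$ switching $x$ and $y$.

Under Block Invariance, $\sim$ is an equivalence relation (Lemma 2.1). We call its classes *tiers*, and we let $t_F(m)$ be the largest number of tiers over all $X,x,y$ with $|X|=m$. Thus $1\le t_F(m)\le(m-1)!$, and Preferential Equality says that $t_F(m)=1$ for all $m$.

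To describe the information a rule uses, consider the following *tallies*.

| tally | counts the voters who rank |
|---|---|
| $\#(a,b)$ | $a$ above $b$ |
| $\mathrm{Pos}(a,j)$ | $a$ in position $j$ |
| $\mathrm{First}(a)$, $\mathrm{Last}(a)$ | $a$ first, respectively last |
| $\mathrm{End}(a,b)$ | $a$ first and $b$ last |
| $\mathrm{Adj}(a,b)$ | $a$ immediately above $b$ |
| $\mathrm{Cut}(S,a,b)$ | exactly the set $S$ above $a$, and $a$ immediately above $b$ |

The *margin* of $a$ over $b$ is $\#(a,b)-\#(b,a)$. A rule is *determined by* some tallies if it gives the same outcome on any two profiles on the same candidates that agree on them.

**Definition 1.2.** The *level* of $F$ is the least $k$ such that $F$ is determined by the tallies in row $k$ of Table 1. If there is no such $k\le4$, the level is 5.

The tallies in each of the first three rows can be computed from those in the next row.

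| level | tallies | lower bound on $t_F(m)$ | upper bound on $t_F(m)$ |
|:-:|---|---|---|
| 1 | $\#$, First, Last | $1$ | $3$ |
| 2 | $\#$, End | $m-1$ | $2m-3$ |
| 3 | $\#$, End, Adj | $\binom{m-2}{2}$ | $3(m-2)(m-3)$ |
| 4 | End, Cut | $(1-o(1))2^{m-3}$ | $m^22^m$ |
| 5 | none of these suffice | $m!/2^{11m}$ | $(m-1)!$ |

*Table 1: The five levels, under Block Invariance and Independence of Clones.*

**Theorem 1.3.** Let $F$ satisfy Block Invariance and Independence of Clones. For all sufficiently large $m$, depending on $F$, the number $t_F(m)$ obeys the bounds in Table 1 for the level of $F$.

The five ranges are eventually disjoint, so the growth of $t_F$ characterizes the level. Every level occurs, and the lower bounds for levels 2, 3, and 4 are attained (Proposition 3.10). IRV has exactly $2^{m-2}$ tiers (Fact 3.9). Hence a rule satisfying the two axioms that has at most 49% as many tiers as IRV, for infinitely many $m$, can always be computed from three $m\times m$ tables.

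We also address an objection considered by Ding et al.: switches in different positions may reflect different intensities of preference. The natural concession is to demand equality only between switches in the same positions. Under Block Invariance, this characterizes the rules determined by $\#$ and Pos (Theorem 2.4). If we add Independence of Clones and Homogeneity, only the margins and the scores $\mathrm{First}-\mathrm{Last}$ can matter (Theorem 4.1).

The closest earlier work concerns rules with a single tier. Besides Ding et al., Kelly and Qi (2018) study an equivalent form of Preferential Equality, called *balancedness*, and use it to single out Borda among scoring rules. Clone axioms have been used to characterize particular rules (Freeman et al. 2014, Goto 2026), whereas Theorem 1.3 classifies all rules satisfying its two axioms. Its form resembles the jumps in the growth of hereditary graph classes (Scheinerman and Zito 1994, Balogh et al. 2000), though we do not use those results. The one substantial outside result in its proof is a bound on permutation groups due to Kempe, Pyber, and Shalev (2007).

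Section 2 treats equality by position, without assuming Independence of Clones. Section 3 proves Theorem 1.3 and gives the examples. Section 4 adds Homogeneity, and Section 5 concludes with open questions.

## 2 Characterization for equality by position

In this section, $F$ satisfies Block Invariance. The kind of output it has plays no role.

### 2.1 Block Invariance

First, $F$ is anonymous. To replace a voter by a fresh voter with the same ballot, add a block containing the fresh voter and delete a block containing the old one.

We may therefore identify a profile on $X$ with its vector of ballot counts. In the spirit of Young (1975), extend $F$ to all integer vectors by setting $F(v)=F(v+k\mathbf 1)$ for large $k$, where $\mathbf 1$ is the block. Tallies extend linearly.

Call an integer vector $w$ *null* if $F(v+w)=F(v)$ for all $v$. The null vectors form a subgroup. Let $G$ be the quotient group, and let $f(L)\in G$ be the class of the ballot $L$.

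**Lemma 2.1.**

1. $U{*}V\sim U'{*}V'$ if and only if $f(UxyV)-f(UyxV)=f(U'xyV')-f(U'yxV')$.
2. If $F$ is determined by some tallies, then every vector on which they vanish is null. In particular, two contexts are equivalent if switching in them changes those tallies in the same way.
3. If $f(L)$ is a linear combination of some tallies of the single ballot $L$, with fixed coefficients in $G$, then $F$ is determined by those tallies on $X$.

*Proof.* For part 1, $\mathbf P^j-\mathbf P^i$ is the vector
$$w=(UxyV-UyxV)-(U'xyV'-U'yxV').$$
The other voters are arbitrary, so modulo blocks, $\mathbf P^i$ ranges over all integer vectors. Hence the contexts are equivalent exactly when $w$ is null.

For part 2, if the tallies vanish on $w$, then the profiles $v+w+k\mathbf 1$ and $v+k\mathbf 1$ have the same tallies. For part 3, profiles with the same tallies have the same image in $G$, so their difference is null. ∎

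Block Invariance alone produces no gaps between bounded and linear growth.

**Fact 2.2.** A scoring rule with scores $r_1,\dots,r_m$ has as many tiers as there are distinct gaps $r_j-r_{j+1}$.

*Proof.* Switches at equal gaps change the scores equally. For unequal gaps, the vector $w$ above gives $x$ and $y$ different scores, so $F(w)\ne X=F(0)$. ∎

### 2.2 Positional Equality

**Definition 2.3.** $F$ satisfies *Positional Equality* if $U{*}V\sim U'{*}V'$ whenever $|U|=|U'|$.

Scoring rules and margin-based rules satisfy this axiom, while the example in Section 1 shows that IRV does not. The axiom permits exactly the combination of pairwise and positional information.

**Theorem 2.4.** Let $F$ satisfy Block Invariance. Then $F$ satisfies Positional Equality if and only if it is determined by $\#$ and Pos. It satisfies Preferential Equality if and only if it is determined by $\#$.

### 2.3 Proof of characterization

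Let $s_jL$ be $L$ with positions $j$ and $j+1$ exchanged. For a function $g$ from ballots to $G$, put
$$\partial_jg(L)=g(L)-g(s_jL).$$
The operators $\partial_i$ and $\partial_j$ commute when $|i-j|\ge2$.

Call a $G$-valued function $d$ on ordered pairs of distinct elements *additive* if $d(x,y)=-d(y,x)$ and $d(x,y)+d(y,z)=d(x,z)$. Such a function has the form $p(x)-p(y)$: fix $r$, and set $p(r)=0$ and $p(x)=d(x,r)$.

**Lemma 2.5.** Suppose $\partial_jg(L)=e_j(L_j,L_{j+1})$ for all $j$ and $L$, and fix $k\in\{1,\dots,m-1\}$. Then there are a constant $c$ and functions $\mu,p_1,\dots,p_{m-1}$ such that
$$g(L)=c+\sum_{i<j}\mu(L_i,L_j)+\sum_{j=1}^{m-1}\sum_{i\le j}p_j(L_i),$$
with $p_j=0$ whenever $e_j=e_k$.

*Proof.* Each $e_j$ is antisymmetric. If $xyz$ occupies positions $j,j+1,j+2$, there are two ways to reverse it by three switches. They give
$$e_j(x,y)+e_{j+1}(x,z)+e_j(y,z)=e_{j+1}(y,z)+e_j(x,z)+e_{j+1}(x,y).$$
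So $e_j-e_{j+1}$ is additive, and hence so is $e_j-e_k$. Write the latter as $p_j(x)-p_j(y)$, taking $p_j=0$ if $e_j=e_k$. Choose $\mu$ with $\mu(x,y)-\mu(y,x)=e_k(x,y)$.

The two sums in the statement, taken together, have the same $\partial_j$ as $g$ for every $j$. Since switches connect all ballots, they differ from $g$ by a constant. ∎

*Proof of Theorem 2.4.* Both right-to-left directions follow from Lemma 2.1.2. Under Positional Equality, Lemma 2.1.1 lets us apply Lemma 2.5 to $f$. This expresses $f$ through $\#$ and Pos, where the constant is absorbed using $\#(a,b)+\#(b,a)=1$ for a single ballot. Under Preferential Equality, all $p_j$ vanish. In both cases Lemma 2.1.3 completes the proof. ∎

## 3 Characterization modulo Independence of Clones

Through Section 3.4, $F$ satisfies Block Invariance and Independence of Clones.

### 3.1 Independence of Clones

The rule $F$ is neutral. To rename $a$ as a fresh candidate $a'$, insert $a'$ next to $a$ in every ballot, and compare the results of deleting $a$ and deleting $a'$. Every relabeling is a composition of such renamings.

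Thus $\sim$ does not depend on the names of $x$ and $y$, and it is preserved by relabeling the other candidates, which we call the *letters* of a context. It has one further closure property.

**Lemma 3.1 (Contraction).** Suppose $C\sim C'$, and a set $Y$ of letters is consecutive in both words, uninterrupted by $*$. Then replacing $Y$ by a single letter in both gives equivalent contexts.

The set $Y$ may be ordered differently in $C$ and $C'$, and it may lie on different sides of $*$.

*Proof.* Let $\mathbf P$ be a profile in which $i$ and $j$ have the contracted contexts. Form $\mathbf Q$ by expanding the single letter to $Y$ in every ballot, using the order from $C$ for $i$ and the order from $C'$ for $j$. Then $F(\mathbf Q^i)=F(\mathbf Q^j)$. Since $Y$ is consecutive in all ballots of both profiles, Independence of Clones gives $F(\mathbf P^i)=F(\mathbf P^j)$. ∎

### 3.2 Locality

**Definition 3.2.** $F$ is *local* if $W\,pzwq\,W'\sim W\,pwzq\,W'$ for all contexts of this form, where $p,z,w,q$ are letters and $*$ occurs in $W$ or $W'$.

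Equivalently, the tier of $U{*}V$ depends only on the set of letters in $U$ and on the first and last letters of $U$ and of $V$. A single failure of locality forces factorially many tiers. To show this, we use the following result.

**Theorem 3.3** (Kempe, Pyber, and Shalev 2007, Theorem A(2)). If every nonidentity element of a group $H\le S_N$ moves at least $\log_2N$ points, then $|H|\le2^{10N}$.

We also use the fact behind Bochert's classical bound (see Dixon and Mortimer 1996): if exactly one point is moved by both of two permutations, then their commutator is a 3-cycle.

**Proposition 3.4.** If $F$ is not local, then $t_F(m)\ge m!/2^{11m}$ for all large $m$.

*Proof.* Fix a failure $W\,pzwq\,W'\not\sim W\,pwzq\,W'$. Using new letters $1,\dots,N$, let
$$H_N=\{\sigma\in S_N:\ W\,p\,1\cdots N\,q\,W'\sim W\,p\,\sigma(1)\cdots\sigma(N)\,q\,W'\}.$$
This is the stabilizer of a tier under relabeling. So it is a group, and $t_F(m)\ge N!/|H_N|$, where $m-N$ is a constant.

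First, no $H_N$ contains a 3-cycle. If it did, the cycle or its inverse would send $1\cdots N$, written as $Y\,aMbM'c\,Y'$, to $Y\,cMaM'b\,Y'$. Contract $pY$ to $p$ and $Y'q$ to $q$. Contract the letters of $aMbM'$ to $z$, and rename $c$ as $w$. This yields the equivalence assumed to fail.

Next, for any $s$, no nonidentity $\sigma\in H_N$ both moves at most $s$ points and fixes the first $2s$ and last $2s$ points. Suppose $\sigma$ does. Contract each run of fixed points between two moved points to one letter. The stretch from the first to the last moved point now has length $k\le2s-1$, and it is rearranged by a permutation $\tau$ that moves both its ends.

Absorb all the fixed points before the stretch into $p$, and all but $k-1$ of those after it into $q$. This gives an element of $H_{2k-1}$ that acts as $\tau$ on $\{1,\dots,k\}$ and fixes the rest. Symmetrically, $H_{2k-1}$ has an element that acts as $\tau$ on $\{k,\dots,2k-1\}$ and fixes the rest. Only $k$ is moved by both, so their commutator is a 3-cycle, a contradiction.

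Take $s=\lceil\log_2N\rceil$. The subgroup of $H_N$ fixing the first $2s$ and last $2s$ points has index at most $N^{4s}$, and Theorem 3.3 applies to it. Hence
$$t_F(m)\ge \frac{N!}{N^{4s}2^{10N}},$$
which is at least $m!/2^{11m}$ for large $m$. ∎

### 3.3 From tiers to tallies

We now turn equivalences between contexts into formulas for $f$. It suffices to do so for large sets of candidates.

**Lemma 3.5.** Let $k\le4$. If $F$ is determined by the tallies in row $k$ of Table 1 on profiles with $m$ candidates, for infinitely many $m$, then it has level at most $k$.

*Proof.* Take two profiles with the same tallies. In both, replace one candidate $c$ in every ballot by the same fixed word of clones, so that the number of candidates is one of the given values.

The new tallies can be computed from the old ones in the same row. Each new entry is zero, an old entry, the number of voters, or (for Cut) the number of voters with exactly a set $S$ above $c$. The last number is $\sum_b\mathrm{Cut}(S,c,b)$, unless $S=X\setminus\{c\}$, when it is $\sum_a\mathrm{Cut}(S\setminus\{a\},a,c)$.

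So the expanded profiles have the same outcome. By Independence of Clones, so do the original ones. ∎

**Lemma 3.6.** Let $|X|\ge5$, and let $D(a,b;x,y)\in G$ be defined for distinct $a,b,x,y\in X$. Suppose $D$ is additive in $(a,b)$ and additive in $(x,y)$. Then for some function $\gamma$ on ordered pairs of distinct candidates,
$$D(a,b;x,y)=\gamma(b,x)-\gamma(a,x)-\gamma(b,y)+\gamma(a,y).\tag{1}$$

*Proof.* Write $D(a,b;x,y)=p_{xy}(b)-p_{xy}(a)$, choosing $p_{yx}=-p_{xy}$. By additivity in $(x,y)$, the quantity
$$c(x,y,z)=p_{xy}(a)+p_{yz}(a)+p_{zx}(a)$$
does not depend on $a\notin\{x,y,z\}$.

Fix $r\in X$, and for $x,y\ne r$ subtract the constant $c(x,y,r)$ from $p_{xy}$. This preserves the properties above and makes $c$ vanish on triples containing $r$. For any other triple, evaluating at some $a\notin\{x,y,z,r\}$ gives
$$c(x,y,z)=c(x,y,r)+c(y,z,r)+c(z,x,r)=0.$$
Thus for each $a$, the function $(x,y)\mapsto p_{xy}(a)$ is additive on $X\setminus\{a\}$. Write it as $\gamma(a,x)-\gamma(a,y)$. ∎

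Call $U{*}V$ a *top* context if $U$ is empty, a *bottom* context if $V$ is empty, and an *inner* context otherwise. Its *neighbors* are the last letter $u$ of $U$ and the first letter $\ell$ of $V$. We write $\circ$ for a missing neighbor.

**Proposition 3.7.** If $F$ is local, then it has level at most 4. More precisely, for $m\ge7$ there are functions $\beta$ and $h$ with
$$f(L)=\beta(L_1,L_m)+\sum_{k=1}^{m-1}h(\{L_1,\dots,L_{k-1}\},L_k,L_{k+1}).\tag{2}$$
If all top contexts for $m$ candidates are equivalent, we may take $\beta=0$.

*Proof.* Let $j\ge i+3$. If $i\ge2$, then $s_i$ changes neither the set of candidates above position $j$ nor the first and last of them. So $\partial_i\partial_jf=0$ by locality. The symmetric argument applies if $j\le m-2$. This leaves only $(i,j)=(1,m-1)$.

Write $L=ab\,M\,xy$, where $|M|\ge3$. By locality, $\partial_1f(L)$ depends only on the first three and the last candidate of $L$. Thus, for fixed $a,b,x,y$, the quantity
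$$\partial_1\partial_{m-1}f(L)=\partial_1f(abMxy)-\partial_1f(abMyx)\tag{3}$$
depends only on the first letter of $M$. Symmetrically, it depends only on the last letter of $M$. Any two first letters are compatible with a common last letter, so it is a function $D(a,b;x,y)$.

Using (3) with the first letter of $M$ chosen outside $\{a,b,x,y,z\}$ shows that $D$ is additive in its second pair. Symmetrically, it is additive in its first pair. Let $\beta$ be the function $\gamma$ from Lemma 3.6. If all top contexts are equivalent, then $D=0$ by (3), and we take $\beta=0$.

Put $g(L)=f(L)-\beta(L_1,L_m)$. Applying $\partial_1\partial_{m-1}$ to $\beta(L_1,L_m)$ gives exactly the right side of (1). Hence $\partial_i\partial_jg=0$ for all $j\ge i+3$. Summing along switches within $V$, we see that $g(UzV)-g(UzV')$ does not depend on the order of $U$, for any candidate $z$ and any rearrangement $V'$ of $V$.

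Fix an alphabetic order of $X$. Let $L^{(k)}$ be $L_1\cdots L_k$ followed by the other candidates alphabetically. By the preceding paragraph, $g(L^{(k+1)})-g(L^{(k)})$ depends only on $\{L_1,\dots,L_{k-1}\}$, $L_k$, and $L_{k+1}$. Sum over $k$, and absorb $g(L^{(1)})$, which depends only on $L_1$, into the first term. This gives (2). Lemmas 2.1.3 and 3.5 finish the proof. ∎

The last step is a variant of the exchange of ranking tails that describes Csiszár's statistical ranking model (see Sturmfels and Welker 2012, Theorem 4.3).

**Proposition 3.8.** Let $F$ be local, and consider the following conditions.

- (a) Inner contexts on the same letters with the same neighbors $u,\ell$ are equivalent.
- (b) For all large $m$, the tier of an inner context depends on at most one of its neighbors.
- (c) For infinitely many $m$, all top contexts are equivalent.

If (a) holds, $F$ has level at most 3. If (a) and (b) hold, it has level at most 2. If all three hold, it has level 1.

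*Proof.* Let $m\ge7$ and $g(L)=f(L)-\beta(L_1,L_m)$, as above. For $2\le j\le m-2$ we have $\partial_jg=\partial_jf$. By (2), $\partial_1g$ depends only on the first three candidates, and $\partial_{m-1}g$ only on the last three. So by (a), there is a function $e$ such that for all $j$,
$$\partial_jg(L)=e(L_{j-1},L_j,L_{j+1},L_{j+2}),$$
where $L_0=L_{m+1}=\circ$.

Suppose $abxy$ occupies positions $i,\dots,i+3$, preceded by $u$ and followed by $\ell$, where either may be $\circ$. Then
$$\partial_i\partial_{i+2}g(L)=e(b,x,y,\ell)-e(a,x,y,\ell)=e(u,a,b,x)-e(u,a,b,y).\tag{4}$$
The middle expression does not involve $u$, and the last does not involve $\ell$. Any two values of $\ell$ are compatible with a common $u$, so (4) is a function $D'(a,b;x,y)$. Taking $\ell=\circ$ shows that $D'$ is additive in $(a,b)$. Taking $u=\circ$ shows that it is additive in $(x,y)$.

Let $\alpha$ be the function that Lemma 3.6 provides for $D'$, and put
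$$g'(L)=g(L)-\sum_{k=1}^{m-1}\alpha(L_k,L_{k+1}).$$
Then $\partial_jg'$ again has the form $e'(u,x,y,\ell)$, and (4) vanishes for $g'$. So $e'$ is unchanged when a neighbor that is a candidate is replaced by another candidate. It therefore depends only on $x$, $y$, and whether the context is top, inner, or bottom.

Apply Lemma 2.5 to $g'$ with $k=2$. Only $p_1$ and $p_{m-1}$ can be nonzero, and $\sum_{i<m}p_{m-1}(L_i)$ is a constant minus $p_{m-1}(L_m)$. We obtain
$$f(L)=c+\sum_{i<j}\mu(L_i,L_j)+p_1(L_1)-p_{m-1}(L_m)+\beta(L_1,L_m)+\sum_{k=1}^{m-1}\alpha(L_k,L_{k+1}).$$

Under (b), taking both $u$ and $\ell$ to be candidates in (4) gives $D'=0$ for large $m$, so we may take $\alpha=0$. Under (c), we may also take $\beta=0$ for infinitely many $m$. The three claims follow from Lemmas 2.1.3 and 3.5. ∎

### 3.4 Proof of characterization

*Proof of Theorem 1.3.* **Upper bounds.** We record how switching $x$ and $y$ changes each tally.

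- The change in $\#$ does not depend on the context.
- The changes in First and Last depend only on whether the context is top, inner, or bottom.
- End is unchanged in an inner context. Its change depends only on the last letter of a top context, or the first letter of a bottom context.
- The change in Adj depends only on the neighbors.
- The change in Cut depends only on the neighbors and the set of letters in $U$.

By Lemma 2.1.2, for $m\ge4$ the numbers of tiers at levels 1–4 are at most
$$3,\qquad 1+2(m-2),\qquad 3(m-2)(m-3),\qquad (m-2)(m-3)(2^{m-4}+2).$$
The list also shows that every rule of level at most 4 is local.

**Lower bound at level 5.** By Proposition 3.7, $F$ is not local, so Proposition 3.4 applies.

**Exchanges.** From now on, $F$ has level at most 4. The tier of an inner context then depends only on $(A,u,\ell,B)$, where $A$ is the set of letters before $u$ and $B$ is the set of letters after $\ell$. Each letter has one of the four *roles* $A,u,\ell,B$.

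Say that two distinct roles are *exchangeable at $(a,b)$* if, when $|A|=a$ and $|B|=b$, transposing two letters with these roles gives an equivalent context. By relabeling, this does not depend on the context or letters chosen.

If two roles are exchangeable at $(a,b)$ and $a\ge3$, then they are exchangeable at $(a-1,b)$: make two untouched letters of $A$ adjacent and contract them. The same holds for $b$. Hence there is an $r\ge3$ such that each pair of roles is either exchangeable at all $a,b\ge2$, in which case we call it *free*, or exchangeable at no $a,b\ge r$.

For a tier $T$, write $z\approx_Tw$ if $z=w$ or the transposition $(z\,w)$ maps $T$ to itself. This is an equivalence relation on letters, since $(z\,v)=(z\,w)(w\,v)(z\,w)$. It depends only on $T$, so we can use it to tell tiers apart.

**Lower bound at level 4.** We first show that the pair $\{A,B\}$ is not free. Suppose it is. Fix $u$ and $\ell$, and abbreviate $(A,u,\ell,B)$ to $(A\mid B)$. Contexts with the same sizes $|A|,|B|\ge2$ are then equivalent.

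Write $+$ for adding a letter to a set. Let $A=A_0+v$ and $B=B_0+w$ have size at least 2, and let $z,w'$ be further letters. Comparing sizes,
$$(A_0+v+z\mid B_0+w+w')\sim(A_0+w+w'\mid B_0+v+z).$$
Contract $\{w,w'\}$ and compare sizes again to get
$$(A+z\mid B)\sim(A_0+w\mid B_0+v+z)\sim(A\mid B+z).$$
The outer equivalence extends to $A,B$ of any size: insert two new letters just before $u$ and two just after $\ell$, and afterward contract them into $u$ and $\ell$. So condition (a) of Proposition 3.8 holds, and $F$ has level at most 3, a contradiction.

Now let $T$ be the tier of an inner context with $|A|,|B|\ge r$. Since $\{A,B\}$ is not free, $\approx_T$ has exactly two classes of size at least 3, one containing $A$ and one containing $B$. Each of $u,\ell$ belongs to the first, to the second, or to neither. Which case occurs depends only on which pairs of roles are free. Let $d\le2$ be the number of neighbors in neither class.

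Put $n=m-2$. Any two disjoint sets of size at least $r+2$ that cover all but $d$ of the $n$ letters arise as these two classes: choose $u$ and $\ell$ in the prescribed places, and let $A$ and $B$ be what remains of the two sets. Counting unordered pairs of such sets gives
$$t_F(m)\ge\binom nd\left(2^{n-d-1}-O(n^{r+1})\right)\ge(1-o(1))2^{m-3}.$$

**Lower bound at level 3.** Here condition (a) holds. If $\{u,A\}$ or $\{\ell,B\}$ were free, then (b) would hold as well, and $F$ would have level at most 2. So neither is free.

For large $m$, the tier $T$ of an inner context with neighbors $u,\ell$ has a representative with those neighbors and $|A|,|B|\ge r$. By (a), all letters other than $u$ and $\ell$ lie in one class of $\approx_T$. That class contains neither $u$ nor $\ell$. Thus $T$ determines $\{u,\ell\}$, and $t_F(m)\ge\binom{m-2}2$.

**Lower bound at level 2.** All inner contexts lie in one tier, so (a) and (b) hold, and (c) must fail. The tier of a top context depends only on its last letter. The resulting equivalence relation on letters is invariant under all permutations, so it is either equality or the universal relation. For large $m$ it is equality, since (c) fails.

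This gives $m-2$ tiers. The inner tier is different from all of them, because it is fixed by every relabeling. Hence $t_F(m)\ge m-1$. ∎

### 3.5 Tightness of the bounds

We take IRV with parallel-universe tiebreaking: a candidate wins if it survives some sequence of eliminations, each removing one candidate with the fewest first-place votes. This rule satisfies Independence of Clones (Tideman 1987, Freeman et al. 2014). It satisfies Block Invariance because a block adds equally to all first-place counts in every round.

**Fact 3.9.** IRV has exactly $2^{m-2}$ tiers, one for each set of letters in $U$.

*Proof.* IRV is determined by the first-place counts within each subset of candidates. The change in these counts depends only on the set of letters in $U$.

Conversely, suppose $z$ is above $x$ for voter $i$ and below $y$ for voter $j$. Add 10 ballots beginning $xyz$, 10 beginning $yxz$, and 14 beginning $zxy$. All other candidates are eliminated first. As in Section 1, $x$ wins if $i$ switches, and $y$ wins if $j$ switches. ∎

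The next examples are artificial and serve only to show sharpness. They apply a rule to a quotient of the candidate set, an idea familiar from work on composition consistency (see Berker et al. 2025).

**Proposition 3.10.** There are rules satisfying Block Invariance and Independence of Clones that have exactly $2$, $m-1$, $\binom{m-2}2$, and $2^{m-3}$ tiers, respectively, for all $m\ge5$. There is also such a rule of level 5.

*Proof.* Call an ordered partition $(Y_1,Y_2,Y_3)$ of $X$ into nonempty parts *marked* in $\mathbf P$ if:

- all margins from $Y_1$ to $Y_2$ and from $Y_2$ to $Y_3$ are positive;
- all margins between $Y_1$ and $Y_3$ are zero.

Every such ordered partition is marked in some profile. Take two ballots of the form $Y_1Y_2Y_3$, one of the form $Y_2Y_3Y_1$, and one of the form $Y_3Y_1Y_2$.

Suppose a partition is marked, and let $Y\subsetneq X$ be a set against whose members each outside candidate has margins of one sign (positive, negative, or zero). Then $Y$ lies within one part. Indeed, each candidate has different signs against the two parts not containing it. So if $Y$ met two parts, it would contain the third, and hence all three.

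This has two consequences. First, a profile has at most one marked partition. Second, a set of clones lies within one part, so deleting or adding clones preserves both the existence of a marked partition and the parts of the other candidates.

The *pattern* of a ballot is obtained by replacing each candidate by the index of its part and merging equal consecutive indices. Let $\varphi$ be an integer function of patterns that changes sign under reversal. Define $F_\varphi(\mathbf P)=Y_1$ if $\mathbf P$ has a marked partition and the sum of $\varphi$ over its ballots is positive. Otherwise let $F_\varphi(\mathbf P)=X$.

Deleting clones does not change patterns, so $F_\varphi$ satisfies Independence of Clones. A block changes neither the margins nor the sum of $\varphi$, so $F_\varphi$ satisfies Block Invariance.

Two contexts are equivalent if and only if, for every ordered partition into three nonempty parts, they give the same value of
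$$\Delta=\varphi(UxyV)-\varphi(UyxV).$$
Sufficiency is clear. For necessity, suppose the values differ for some partition. Then the vector $w$ from Lemma 2.1 has zero margins and a nonzero sum of $\varphi$. If that partition is marked in $v$, then $F_\varphi(v+kw)$ is not constant in $k\in\mathbb Z$, so $w$ is not null.

It remains to choose $\varphi$. Let $\chi$ be the indicator function of $Y_1$.

1. Let $\varphi(L)=\chi(L_1)-\chi(L_m)$. Then $\Delta=\chi(x)-\chi(y)$ in top and bottom contexts, and $\Delta=0$ in inner contexts. There are 2 tiers.

2. Let $\varphi(L)=\eta(L_1,L_m)$, where $\eta$ is $1$ on $Y_1\times Y_2$, $-1$ on $Y_2\times Y_1$, and $0$ elsewhere. Then $\Delta=0$ in inner contexts. Otherwise $\Delta=\eta(x,z)-\eta(y,z)$, where $z$ is the letter at the opposite end. Taking $Y_1=\{x\}$ and $Y_2$ a single letter detects $z$. There are $m-1$ tiers.

3. Let $\varphi(L)=\sum_k\eta(L_k,L_{k+1})$, with indices modulo $m$. If $u,\ell$ are the two letters cyclically adjacent to $*$, then
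$$\Delta=2\eta(x,y)+\sum_{z\in\{u,\ell\}}\bigl(\eta(z,x)-\eta(z,y)\bigr).$$
The same partitions as in part 2 detect the set $\{u,\ell\}$. There are $\binom{m-2}2$ tiers.

4. Let $Z=Y_1\cup Y_2$, and let $\varphi(L)$ be $\chi$ of the best member of $Z$ minus $\chi$ of the worst. Then $\Delta=0$ unless $x,y\in Z$. In that case, $\Delta$ is $\chi(x)-\chi(y)$ times the number of words among $U,V$ that avoid $Z$. So $\Delta$ depends only on the unordered division of the letters between $U$ and $V$. Taking $Y_1=\{x\}$ and $Y_2=\{y,z,z'\}$ detects whether $z$ and $z'$ are on the same side. There are $2^{m-3}$ tiers.

5. Let $\varphi$ be $1$ on the pattern $123$, $-1$ on $321$, and $0$ otherwise. For the partition $(\{x\},\{y,p,z\},\{w,q\})$, the contexts $*pzwq$ and $*pwzq$ give $\Delta=1$ and $\Delta=0$. The rule is not local, so it has level 5. ∎

## 4 Characterization of bounded inequality, modulo Homogeneity

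A rule satisfies *Homogeneity* if $F(k\mathbf P)=F(\mathbf P)$ for all $k\ge1$, where $k\mathbf P$ consists of $k$ copies of $\mathbf P$. With this axiom, level 1 has a sharper description. The only information available beyond the margins is $\mathrm{First}-\mathrm{Last}$, the score used in Positive/Negative voting.

**Theorem 4.1.** For a voting rule $F$ satisfying Block Invariance, Independence of Clones, and Homogeneity, the following are equivalent:

1. $F$ satisfies Positional Equality;
2. $t_F$ is bounded;
3. $F$ is determined by the margins and $\mathrm{First}-\mathrm{Last}$.

Any such rule satisfies Neutral Reversal and has at most two tiers.

*Proof.* Condition 3 implies condition 1 and the final sentence by Lemma 2.1.2. Under condition 1, we have $t_F(m)\le m-1$, so $F$ has level at most 2 by Theorem 1.3. All top contexts are also equivalent, so $F$ has level 1 by Proposition 3.8. This gives condition 2.

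Now assume condition 2, so that $F$ has level 1. By Homogeneity, if $kw$ is null for some $k\ge1$, then so is $w$, since
$$F(v+w)=F(kv+kw)=F(kv)=F(v).$$

We claim that every pair of opposite ballots on $X$ is null. For $m=2$, such a pair is a block. For $m\ge3$, fix $a\in X$ and a fresh candidate $a'$. Arrange $X\cup\{a'\}$ in a cycle in which $a$ and $a'$ are not adjacent. For each edge of the cycle, take a pair of opposite ballots that have the endpoints of the edge at their two ends and have $a,a'$ consecutive.

The resulting profile $\mathbf R'$ has zero margins, and each candidate is first twice and last twice. So $(m!/2)\mathbf R'$ has the same level 1 tallies as a block. Hence $\mathbf R'$ is null.

Let $\mathbf R_a$ be $\mathbf R'$ with $a'$ deleted. It is null as well: given any profile on $X$, clone $a$, add $\mathbf R'$, and delete $a'$. Its First vector is $4$ at $a$ and $2$ elsewhere. As $a$ varies, these vectors span $\mathbb Q^X$.

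Let $\Lambda$ be the group generated by pairs of opposite ballots. It contains each $\mathbf R_a$. On $\Lambda$, all level 1 tallies are linear functions of First. So every element of $\Lambda$ has a positive multiple with the same level 1 tallies as an integer combination of the $\mathbf R_a$. Thus all of $\Lambda$ is null, which proves the claim.

Finally, suppose $\mathbf P$ and $\mathbf Q$ have the same margins and the same $\mathrm{First}-\mathrm{Last}$. Let $w=\mathbf P-\mathbf Q$, and let $\bar w$ be $w$ with all ballots reversed. Then $w+\bar w\in\Lambda$ is null. The vector $w-\bar w$ is null because its level 1 tallies vanish. So $2w$ is null, hence so is $w$, and $F(\mathbf P)=F(\mathbf Q)$. ∎

Part 1 of Proposition 3.10 gives a homogeneous rule with two tiers, so $\mathrm{First}-\mathrm{Last}$ cannot be omitted from condition 3.

## 5 Conclusion

Counting tiers turns Preferential Equality into a matter of degree. Under Block Invariance and Independence of Clones, there are five degrees, and each corresponds to an informational basis. Between the rules computable from three square tables and those with about half as many tiers as IRV, no intermediate growth is possible.

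Several questions remain. Our examples at levels 2 and 3 are artificial, and we do not know whether these levels contain attractive rules, such as monotonic Condorcet rules that rarely tie. Our proofs use Block Invariance to make $\sim$ transitive, and it is open whether the gaps survive without it when one counts the fewest classes within which Preferential Equality holds. Finally, Ding et al. also treat ties and truncated ballots. It would be interesting to know which further tallies appear on those domains.
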